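\documentclass{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage[a4paper, total={6in, 9in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\conp}{\ensuremath{\mathrm{coNP}}}
\DeclareMathOperator{\agg}{agg}

\begin{document}

\title{One Construction for Core Stability and Popularity in\\
Selfish-First Altruistic Coalition Formation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kerkmann, Cramer, and Rothe~\cite{KCR} proved that, in altruistic coalition
formation games with sum-based or min-based selfish-first preferences,
verifying core stability, popularity, and strict popularity is
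\conp-complete, and deciding whether a strictly popular coalition structure
exists is \conp-hard. Their proofs use four networks of friends. We obtain
all of these results from one construction, by a short reduction from
\textsc{Vertex Cover} that treats sums and minima alike. For the same
preferences, the argument also shows that strict core stability verification
is \conp-complete and that popularity existence is \conp-hard.
\end{abstract}

\section{Introduction}

In an \emph{altruistic coalition formation game} (ACFG), as defined by
Kerkmann, Cramer, and Rothe~\cite{KCR}, players who are linked by a network of
friends split into coalitions. A player values her coalition by the number of
friends in it and, secondarily, by how few enemies it has. She also cares
about the values of her friends, whichever coalitions they belong to. If she
is \emph{selfish-first}, she uses the sum or the minimum of these values only
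to break ties.

The main complexity results of~\cite{KCR} are two hardness theorems for
selfish-first players, one on core stability and one on popularity (Theorems
11 and~13 of the arXiv version). We reprove both from a single idea: it is
hard to tell whether a coalition can replace some of its members by fewer
outsiders so that those who stay have as many friends as before.

\begin{example}
Let $a$, $p$, and $q$ be mutual friends. Let $d$ be a friend of $p$, let $d'$
be a friend of~$q$, and let $x$ be a friend of both $p$ and~$q$. Suppose that
$\{a,p,q,d,d'\}$ has formed and $x$ is alone. Replacing $d$ and $d'$ by $x$
pleases all members of $\{a,p,q,x\}$. The old members ask for different
things, though. Players $p$ and $q$ each need a substitute for a lost friend,
which is a covering condition. Player $a$ already has all her friends and
needs the coalition to shrink, which bounds the size of the cover.
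\end{example}

\subsection{Related Work}

ACFGs extend the altruistic hedonic games of Nguyen \emph{et
al.}~\cite{NRRRS}, which build on the friend-oriented preferences of Dimitrov
\emph{et al.}~\cite{DBHS}. The proofs closest to ours are those of~\cite{KCR}.
They reduce from a restricted form of \textsc{Exact Cover by 3-Sets}, with a
gadget for every set. Core stability and strict popularity each get one
network for sums and one for minima, and the two networks for strict
popularity are then adjusted to handle popularity. The correctness proofs
determine, by case distinctions and counting, how many players of each type
take part in a deviation.

Chen \emph{et al.}~\cite{CCRS} proved that (strict) core verification is
\conp-complete in friend-oriented hedonic games. One of their reductions
starts from \textsc{Clique} and has a gadget for every vertex and every edge.
For the two other degrees of altruism, core verification was settled by
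Hoffjan \emph{et al.}~\cite{HKR} in ACFGs and by Rothe and
Schlotter~\cite{RS} in altruistic hedonic games. Popularity was studied by
Kerkmann and Rothe~\cite{KR} in altruistic hedonic games, and by Brandt and
Bullinger~\cite{BB} and Gilboa~\cite{G} in other classes of hedonic games.

We rely on no result of these papers, but we do borrow ideas. Playing lower
bounds on numbers of friends against an upper bound on the coalition size is
common to \cite{KCR,CCRS,RS} and is spelled out in~\cite{RS}. Our players who
object to every change of their coalition correspond to the $\alpha$-players
in the popularity proof of~\cite{KCR}, which also reuses a verification
instance for an existence problem. A bloc holding an absolute majority
appears, for example, in~\cite{G}. Doubling an instance to fix the parity of
its optimum is folklore.

\subsection{Our Contribution}

Theorems~\ref{thm:core} and~\ref{thm:pop} contain the two theorems
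of~\cite{KCR} in full. Three things make their proofs simpler.
\begin{itemize}
\item There is one construction, consisting of two cliques and an independent
set. The coalition structure to be verified has just one coalition that is not
a singleton, and one short lemma serves both theorems.
\item The popularity proof needs no tally of votes. It only observes that
three explicit kinds of sets each contain more than half of the players.
\item A parity trick removes the need to evaluate close tie-breaks, so sums
and minima never have to be told apart.
\end{itemize}
For selfish-first preferences we also get, at no extra cost, the
\conp-hardness of strict core stability verification and of popularity
existence, which the two original theorems do not assert. The only outside
result we use is the \np-completeness of \textsc{Vertex Cover}.

\section{The Model}

All definitions in this section are those of~\cite{KCR}.

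\subsection{Coalition Formation Games}

Let $N$ be a set of $n$ players. A \emph{coalition} is a subset of~$N$, and a
\emph{coalition structure} is a partition $\Gamma$ of~$N$. We write
$\Gamma(i)$ for the part containing player~$i$. For a nonempty coalition $C$,
the structure $\Gamma_{C\to\emptyset}$ consists of $C$ and the nonempty sets
$B\setminus C$ with $B\in\Gamma$. Each player has a utility function on
coalition structures. She \emph{prefers} (\emph{weakly prefers}) one structure
to another if its utility is greater (at least as great).

\subsection{The ``Friends and Enemies'' Encoding}

A game is given by a \emph{network of friends}, a simple undirected graph
on~$N$. The neighbors of $i$ form her set $F_i$ of \emph{friends}, and all
other players except $i$ are her \emph{enemies}. Her \emph{value} for a
coalition $C\ni i$ is
\[
v_i(C)=n\,|C\cap F_i|-|C\setminus(F_i\cup\{i\})|,
\]
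and $v_i(\Gamma)=v_i(\Gamma(i))$. She has fewer than $n$ enemies. So of two
coalitions, the one with more friends has the higher value, and if the numbers
of friends agree, the smaller coalition has the higher value. We use this
throughout.

\subsection{Three Degrees of Altruism}

For $S\subseteq N$, let $\agg(S,\Gamma)$ be the sum (in a \emph{sum-based}
game) or the minimum (in a \emph{min-based} game) of the values $v_j(\Gamma)$
with $j\in S$, where $\agg(\emptyset,\Gamma)=0$. Fix $M\ge n^3$. The utility
of $i$ for $\Gamma$ is
\begin{align*}
&M\cdot v_i(\Gamma)+\agg(F_i,\Gamma)
  &&\text{under \emph{selfish-first} (SF) preferences,}\\
&\agg(F_i\cup\{i\},\Gamma)
  &&\text{under \emph{equal treatment} (EQ),}\\
&v_i(\Gamma)+M\cdot\agg(F_i,\Gamma)
  &&\text{under \emph{altruistic treatment} (AL).}
\end{align*}
This gives six kinds of ACFGs. In each of them, a player's utilities for two
structures can be compared in polynomial time.

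\section{Some Basic Properties}

Relative to a structure $\Gamma$, we say that $i$ \emph{gains} in a structure
$\Delta$ if $v_i(\Delta)>v_i(\Gamma)$, and that she \emph{loses} if
$v_i(\Delta)<v_i(\Gamma)$. We use the same words for a coalition $C\ni i$ in
place of~$\Delta$.

\begin{observation}\label{obs}
In a sum-based or min-based SF ACFG, the following hold for all structures
$\Gamma$ and~$\Delta$.
\begin{enumerate}
\item A player who gains in $\Delta$ prefers $\Delta$, and a player who loses
prefers~$\Gamma$.
\item If nobody gains in $\Delta$, then nobody prefers~$\Delta$.
\item If $i$ does not lose in $\Delta$, $F_i\neq\emptyset$, and all players in
$F_i$ gain, then $i$ prefers~$\Delta$.
\end{enumerate}
\end{observation}

\begin{proof}
Values are integers between $-(n-1)$ and $n(n-1)$. Hence $\agg(F_i,\cdot)$
varies by at most $(n-1)(n^2-1)<M$, which gives the first statement. The other
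two hold because a nonempty sum or minimum does not increase if none of its
terms does, and increases if all of them do.
\end{proof}

\section{Stability in ACFGs}

\begin{definition}
A nonempty coalition $C$ \emph{blocks} $\Gamma$ if all its members prefer
$\Gamma_{C\to\emptyset}$ to~$\Gamma$. It \emph{weakly blocks} $\Gamma$ if all
its members weakly prefer $\Gamma_{C\to\emptyset}$ and at least one prefers
it. A structure $\Delta$ \emph{beats} $\Gamma$ if more players prefer $\Delta$
to $\Gamma$ than $\Gamma$ to~$\Delta$. We call $\Gamma$
\begin{itemize}
\item \emph{core stable} if no coalition blocks it;
\item \emph{strictly core stable} if no coalition weakly blocks it;
\item \emph{popular} if no structure beats it;
\item \emph{strictly popular} if it beats every other structure.
\end{itemize}
\end{definition}

For each notion, the \emph{verification} problem asks whether a given
structure in a given game has the property. The \emph{existence} problem asks
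whether some structure in a given game has it.

\subsection{The Construction}\label{sec:construction}

A \emph{vertex cover} of a graph is a set of vertices that meets every edge.
It is \np-complete to decide whether a given graph $H_0$ has a vertex cover of
at most a given size~$k$~\cite{K}. We may assume that $H_0$ has no isolated
vertices and that $1\le k\le|V(H_0)|$. Let $H=(V,E)$ consist of two disjoint
copies of~$H_0$, let $\tau$ be the minimum size of a vertex cover of~$H$, and
let $\ell=2k+1$. As $\tau$ is twice the optimum for~$H_0$,
\[
\tau<\ell\ \text{ for yes-instances,}\qquad
\tau>\ell\ \text{ for no-instances.}
\]

The players form five disjoint sets: the vertices $V$, a set $D$ of $\ell$
players, the set $K=E\times D$ of \emph{pairs}, a set $A$ of $\ell+1$
\emph{anchors}, and a set $U$ whose size we choose later. The friendships are
as follows:
\begin{itemize}
\item $Z=U\cup A\cup K$ is a clique, and so is $U\cup D$;
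\item each pair $(e,d)$ is also a friend of $d$ and of the two endpoints
of~$e$.
\end{itemize}
Put
\[
X=Z\cup D\qquad\text{and}\qquad\Gamma=\{X\}\cup\{\{x\}\mid x\in V\}.
\]
From now on, gains and losses are relative to this~$\Gamma$.
Table~\ref{tab} lists everybody's friends. Note that a pair has exactly $|Z|$
friends in~$X$.

\begin{table}[ht]
\centering
\caption{The network of friends}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Player & Friends in $X$ (omitting herself) & Friends outside $X$\\
\midrule
member of $U$ & $X$ & none\\
anchor & $Z$ & none\\
$d\in D$ & $U\cup D\cup(E\times\{d\})$ & none\\
pair $(e,d)$ & $Z\cup\{d\}$ & the two endpoints of $e$\\
$x\in V$ & all pairs $(e,d)$ with $x\in e$ & none\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem}
The following hold for every size of~$U$.
\begin{enumerate}
\item If $W$ is a vertex cover of $H$ with $|W|<\ell$, then all players in
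$A\cup K\cup W$ gain in $Z\cup W$.
\item Let $C\neq X$ be a coalition containing an anchor who does not lose
in~$C$. Then $Z\subseteq C$ and $D\not\subseteq C$. If, moreover, no pair
loses in~$C$, then $C\cap V$ is a vertex cover of $H$ and $\tau<\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The coalition $Z\cup W$ is smaller than~$X$. In it, an anchor keeps all her
friends, and a pair $(e,d)$ trades $d$ for at least one endpoint of~$e$. A
vertex in $W$ was alone and, not being isolated in~$H$, now has a friend.

2. The anchor has all her friends in~$X$, so $Z\subseteq C$ and $|C|\le|X|$.
Thus $|C\cap V|\le\ell$, and since $C\ne X$, some $d\in D$ is missing
from~$C$. If no pair loses, then for each $e\in E$ the pair $(e,d)$ has a
substitute for $d$ in~$C$, and this can only be an endpoint of~$e$. So
$C\cap V$ is a vertex cover. Hence $\tau\le\ell$, and we know that
$\tau\neq\ell$.
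\end{proof}

\subsection{Core Stability and Strict Core Stability}

\begin{theorem}\label{thm:core}
Core stability verification and strict core stability verification belong to
\conp\ for all six kinds of ACFGs. Both are \conp-complete for sum-based SF
ACFGs and for min-based SF ACFGs.
\end{theorem}

\begin{proof}
A (weakly) blocking coalition is a certificate of instability that can be
checked in polynomial time. For hardness, take $U=\emptyset$, so that
$Z=A\cup K$.

If $\tau<\ell$ and $W$ is a minimum vertex cover, then $Z\cup W$ blocks
$\Gamma$ by Lemma~\ref{lem}(1) and Observation~\ref{obs}(1).

Conversely, let $C$ weakly block~$\Gamma$. Then $C\notin\Gamma$, and by
Observation~\ref{obs}(1) no member loses in~$C$. Now $C$ contains a pair.
Otherwise any member from $A\cup D$ would lose, so $C$ would consist of two or
more vertices, who are mutual enemies and would lose as well. This pair has
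only two friends outside~$X$, so $C$ omits at most two of her friends. As
$|A|>2$, there is an anchor in~$C$. Lemma~\ref{lem}(2) now gives
$Z\subseteq C$ and, since no member loses, $\tau<\ell$.

Thus $\Gamma$ is not core stable if $\tau<\ell$, and it is strictly core
stable if $\tau>\ell$. Both problems are therefore \conp-hard.
\end{proof}

\subsection{Popularity and Strict Popularity}

\begin{theorem}\label{thm:pop}
Popularity verification and strict popularity verification belong to \conp\
for all six kinds of ACFGs. For sum-based SF ACFGs and for min-based SF ACFGs,
both are \conp-complete, and popularity existence and strict popularity
existence are \conp-hard.
\end{theorem}

\begin{proof}
A structure that beats the given one refutes popularity, and another structure
that is not beaten by it refutes strict popularity. Both certificates can be
checked in polynomial time.

For hardness, take $|U|=|K|+|V|$. Then $n=2(|U|+\ell)+1$. Each of the sets
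\[
A\cup K\cup V,\qquad U\cup A,\qquad U\cup D\cup\{p\}\quad(p\in K)
\]
has $|U|+\ell+1$ members and so is a \emph{majority}: if all its members
prefer one structure to another, the first beats the second. We prove two
claims, using Observation~\ref{obs}(1) without further mention.

\medskip\noindent
\textbf{Claim 1.} \emph{If $\tau<\ell$, then $\Gamma$ is not popular.}

Let $W$ be a minimum vertex cover and $\Delta=\Gamma_{Z\cup W\to\emptyset}$.
The players in $A\cup K\cup W$ gain by Lemma~\ref{lem}(1). Each vertex outside
$W$ stays alone while all her friends gain, so she too prefers $\Delta$, by
Observation~\ref{obs}(3). Hence the majority $A\cup K\cup V$ prefers~$\Delta$.

\medskip\noindent
\textbf{Claim 2.} \emph{If $\Gamma$ does not beat a structure
$\Delta\neq\Gamma$, then $\tau<\ell$ and $\Delta$ is not popular.}

If $X\in\Delta$, then $\Delta$ merely groups some vertices, who are mutual
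enemies. Somebody loses and nobody gains, so $\Gamma$ beats $\Delta$ by
Observation~\ref{obs}(2). Hence $X\notin\Delta$. All of $U$ therefore loses,
because $X$ contains all their friends and none of their enemies.

As $U\cup A$ is a majority, some anchor $a$ does not lose. Let $C=\Delta(a)$.
By Lemma~\ref{lem}(2), $Z\subseteq C$ and $D\not\subseteq C$, so $\Delta$
splits the clique $U\cup D$. Each member of $D$ had all her friends in $X$ and
is now separated from one of them, so all of $D$ loses.

As $U\cup D\cup\{p\}$ is a majority for every pair~$p$, no pair loses. By
Lemma~\ref{lem}(2), $\tau<\ell$ and $C\cap V$ is a vertex cover. In
particular, $C$ contains a vertex. Moving her to a coalition of her own rids
every member of the majority $U\cup A$ of an enemy. The resulting structure
beats~$\Delta$, which proves the claim.

\medskip
If $\tau>\ell$, then $\Gamma$ is strictly popular by Claim~2. If $\tau<\ell$,
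then no structure is popular: $\Gamma$ is not by Claim~1, and every other
structure is either beaten by $\Gamma$ or covered by Claim~2. Since strictly
popular structures are popular, all four problems are \conp-hard.
\end{proof}

\section{Conclusions and Open Problems}

For sum-based and min-based SF preferences, the hardness of core stability and
of popularity comes from the same question: can the $\ell$ players in $D$ be
replaced by fewer vertices? A blocking coalition needs the consent of all
anchors and pairs by definition. The set $U$ is just large enough that a
successful vote needs their consent too.

Our lower bounds use Observation~\ref{obs}(1), so they say nothing about EQ or
AL preferences. It would be interesting to have equally short reductions for
those. We have also not determined the exact complexity of the two existence
problems for popularity. For additively separable and fractional hedonic
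games, the strict version was recently classified by Gilboa~\cite{G}.

\begin{thebibliography}{10}

\bibitem{BB}
F.~Brandt and M.~Bullinger.
Finding and recognizing popular coalition structures.
\emph{Journal of Artificial Intelligence Research}, 74:569--626, 2022.

\bibitem{CCRS}
J.~Chen, G.~Cs\'aji, S.~Roy, and S.~Simola.
Hedonic games with friends, enemies, and neutrals: Resolving open questions
and fine-grained complexity.
In \emph{Proc.\ AAMAS}, 2023. arXiv:2203.09655.

\bibitem{DBHS}
D.~Dimitrov, P.~Borm, R.~Hendrickx, and S.~C. Sung.
Simple priorities and core stability in hedonic games.
\emph{Social Choice and Welfare}, 26(2):421--433, 2006.

\bibitem{G}
M.~Gilboa.
Complexity of strong popularity in hedonic games.
arXiv:2607.27277, 2026.

\bibitem{HKR}
M.~Hoffjan, A.~M. Kerkmann, and J.~Rothe.
Core stability in altruistic coalition formation games.
In \emph{Proc.\ LATIN}, 2024.

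\bibitem{K}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press,
1972.

\bibitem{KCR}
A.~M. Kerkmann, S.~Cramer, and J.~Rothe.
Altruism in coalition formation games.
\emph{Annals of Mathematics and Artificial Intelligence}, 92(3):601--629,
2024. arXiv:2301.05674.

\bibitem{KR}
A.~M. Kerkmann and J.~Rothe.
The complexity of verifying popularity and strict popularity in altruistic
hedonic games.
\emph{Autonomous Agents and Multi-Agent Systems}, 38(2), Article~47, 2024.

\bibitem{NRRRS}
N.-T. Nguyen, A.~Rey, L.~Rey, J.~Rothe, and L.~Schend.
Altruistic hedonic games.
In \emph{Proc.\ AAMAS}, 2016.

\bibitem{RS}
J.~Rothe and I.~Schlotter.
Solving four open problems about core stability in altruistic hedonic games.
\emph{Electronic Proceedings in Theoretical Computer Science}, 437:15--29,
2025. arXiv:2511.22370.

\end{thebibliography}

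\end{document}
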